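# ON THE CONVERGENCE OF A TWO–DIMENSIONAL STOCHASTIC APPROXIMATION: A SHORT PROOF THROUGH THE LOCAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ma and Makowski proved the almost sure convergence of a planar averaging scheme whose inputs are drawn from one of two square–integrable distributions. The choice depends on which side of a line the current iterate lies, and the chosen distribution has its mean strictly on the other side. We give a short proof of their theorem. One application of the martingale law of large numbers reduces the problem to counting how often each distribution is used, and this count is controlled, path by path, by expanding a square. No convergence theorem for stochastic approximations is needed, and the limit is identified along with the convergence. With a standard truncation, the argument also works under finite first moments.

## 1. INTRODUCTION

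In [9] Ma and Makowski analyzed a Robbins–Monro scheme in the plane which came out of their work on steering policies for Markov decision processes [8]. The drift of the scheme jumps across a line, and this puts it outside the usual ODE method. Their main result [9, Theorem 3.3] states that the iterates converge a.s. to an explicit point, provided the inputs are square–integrable and their means push the iterates across the line from either side.

Their proof, which refines an earlier analysis of theirs, has three parts. The signed distance to the line is shown to vanish by Gladyshev's convergence theorem [5]. A second coordinate with the same mean in both regimes is then constructed, and is treated by the martingale law of large numbers. Finally, a case distinction shows that the two coordinates can be chosen linearly independent, and a linear system gives the limit. The same report offers a second route, through Blum's theorem [4], with a test function built from these coordinates. Discontinuous drifts can now also be studied through differential inclusions [2], at the cost of considerably more theory.

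In this note we keep only the law of large numbers. We begin with the *local time*, the fraction of steps spent on one side of the line, whose convergence appears in [9] as a consequence of the one–dimensional analysis. Up to a vanishing error, the iterate is an affine function of the local time. The switching rule therefore corrects the local time itself, and a single inequality shows that the correction succeeds. This removes Gladyshev's theorem, the second coordinate, the case distinction and the linear system.

The ingredients have precedents. The closest work we know outside [8,9] concerns discontinuous adaptive designs, where Hu, Zhang and He [7] and Baldi Antognini and Zagoraiou [1] prove the convergence of allocation proportions. They combine a martingale strong law with the last time the proportion was on a given side of its target, and bound the two sides separately. We instead expand a square whose cross term is controlled by a sign condition. This device is Blackwell's [3], and it is standard in approachability theory to apply it to conditional means and leave the noise to the strong law [10, Section 1.3.1]. Our contribution is to apply it to the centered local time, a scalar sequence with bounded increments, and to observe that this settles both coordinates at once.

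Section 2 recalls the scheme, and Section 3 contains the whole proof. Section 4 records the limit of the local time and weakens the assumptions.

As for notation, $\mathbf 1[E]$ is the indicator of the event $E$, $|\cdot|$ is the Euclidean norm, and empty sums are zero.

## 2. THE STOCHASTIC APPROXIMATION SCHEME

Let $\xi(k)=(\zeta(k),\tau(k))$, $k=1,2,\ldots$, be $\mathbb R^2$–valued random variables on $(\Omega,\mathcal F,\mathbf P)$, adapted to a filtration $\{\mathcal H_k\}$. The iterates $X(k)=(Z(k),T(k))$ are given by

$$X(1)=\xi(1),\qquad X(k+1)=X(k)+\frac{1}{k+1}\big(\xi(k+1)-X(k)\big),\qquad k=1,2,\ldots \tag{2.1}$$

Equivalently, $kX(k)=\xi(1)+\cdots+\xi(k)$. Fix a scalar $V$ and two probability distributions $\overline F$ and $\underline F$ on $\mathbb R^2$, and write $\ell(z,t):=z-Vt$. The assumptions of [9] are as follows.

**(H1)** For each $k\ge1$, the conditional distribution of $\xi(k+1)$ given $\mathcal H_k$ is $\overline F$ on the event $[\ell(X(k))\le0]$, and $\underline F$ on the event $[\ell(X(k))>0]$.

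**(H2)** Both $\overline F$ and $\underline F$ have finite second moments.

**(H3)** Their mean vectors $\overline m=(\overline m(\zeta),\overline m(\tau))$ and $\underline m=(\underline m(\zeta),\underline m(\tau))$ satisfy $\ell(\underline m)<0<\ell(\overline m)$.

Nothing is assumed about the distribution of $\xi(1)$. We set

$$\Delta m:=\overline m-\underline m,\qquad r^*:=-\frac{\ell(\underline m)}{\ell(\Delta m)},\qquad x^*:=\underline m+r^*\Delta m. \tag{2.2}$$

Thus $x^*$ is the point where the segment joining the two means crosses the switching line. By **(H3)**,

$$\ell(\Delta m)>0,\qquad 0\le r^*\le1,\qquad \ell(x^*)=0. \tag{2.3}$$

The only limit theorem from probability used in Section 3 is the following classical one [6, Theorem 2.18], applied to each coordinate.

**Strong law for martingale differences.** *For $k\ge1$, let $w(k)$ be an $\mathcal H_{k+1}$–measurable random vector with $\mathbf E[w(k)|\mathcal H_k]=0$. If $\sum_k k^{-2}\mathbf E|w(k)|^2<\infty$, then $\lim_n\frac1n\sum_{k=1}^n w(k)=0$ a.s.*

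Indeed, the martingale $\sum_{k\le n}w(k)/k$ is bounded in $L^2$, hence converges a.s., and Kronecker's lemma applies.

## 3. A CONVERGENCE PROOF

Define the centered switching variables and their partial sums by

$$d(k):=\mathbf 1[\ell(X(k))\le0]-r^*,\qquad D(k):=\sum_{i=1}^{k-1}d(i),\qquad k=1,2,\ldots \tag{3.1}$$

and define the remainder $e(k)$ through the identity

$$X(k)=x^*+\frac{D(k)}{k}\,\Delta m+e(k),\qquad k=1,2,\ldots \tag{3.2}$$

We must show that the last two terms vanish in the limit. The remainder is averaged noise.

**Lemma 3.1.** *Under* **(H1)–(H3)**, $\lim_k e(k)=0$ *a.s.*

**Proof.** By **(H1)** we have $\mathbf E[\xi(k+1)|\mathcal H_k]=x^*+d(k)\Delta m$. The vectors

$$w(k):=\xi(k+1)-x^*-d(k)\Delta m \tag{3.3}$$

are therefore martingale differences, and their second moments are bounded by **(H2)**. Since $k\,e(k)=\xi(1)-x^*+\sum_{i=1}^{k-1}w(i)$, the strong law gives the claim. ∎

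The remainder in turn controls $D$, by a deterministic argument.

**Lemma 3.2.** *If (2.3) holds, then along every sample path*

$$\left(\frac{D(n)}{n}\right)^2\le\frac1n+\frac{2}{\ell(\Delta m)}\cdot\frac1n\sum_{k=1}^{n-1}|\ell(e(k))|,\qquad n=1,2,\ldots \tag{3.4}$$

**Proof.** Since $0\le r^*\le1$, definition (3.1) gives $|d(k)|\le1$ and $d(k)\,\ell(X(k))\le0$. Substituting (3.2) into the latter inequality and using $\ell(x^*)=0$, we find

$$\ell(\Delta m)\,d(k)D(k)\le k\,|\ell(e(k))|.$$

Consequently,

$$D(k+1)^2-D(k)^2=d(k)^2+2d(k)D(k)\le1+\frac{2k\,|\ell(e(k))|}{\ell(\Delta m)}.$$

Sum over $1\le k<n$, recalling that $D(1)=0$, bound the factor $k$ by $n$, and divide by $n^2$. ∎

The theorem of Ma and Makowski follows.

**Theorem 3.3.** *Under* **(H1)–(H3)**, $\lim_k X(k)=x^*$ *a.s. That is, with $r^*$ given by (2.2),*

$$\lim_k Z(k)=\underline m(\zeta)+r^*\big(\overline m(\zeta)-\underline m(\zeta)\big)\quad\text{and}\quad\lim_k T(k)=\underline m(\tau)+r^*\big(\overline m(\tau)-\underline m(\tau)\big)\quad a.s.$$

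**Proof.** By Lemma 3.1, $e(k)\to0$ on almost every path. On such a path the Cesàro mean in (3.4) tends to zero, so $D(k)/k\to0$. Now (3.2) gives $X(k)\to x^*$. ∎

The strong law takes no account of the feedback in the scheme. Lemma 3.1 would hold for any adapted rule of choosing between $\overline F$ and $\underline F$, with the corresponding indicator in (3.1), even a rule under which $X(k)$ diverges. The feedback is handled entirely by Lemma 3.2.

On the other hand, every proof of Theorem 3.3 must use or reprove a strong law. To see this, take $V=0$, let $\zeta(k+1)$ be $1$ when $Z(k)\le0$ and $-1$ otherwise, and let $\{\tau(k)\}$ be any square–integrable i.i.d. sequence. The assertion about $T(k)$ is then the strong law for that sequence.

## 4. THE LOCAL TIME AND WEAKER CONDITIONS

The local time of [9] is

$$R(k):=\frac1k\sum_{i=1}^k\mathbf 1[Z(i)\le VT(i)]=r^*+\frac{D(k+1)}{k},\qquad k=1,2,\ldots \tag{4.1}$$

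Its a.s. convergence to $r^*$ under **(H1)–(H3)**, which is Theorem 4.1 of [9], has thus been obtained in the course of the proof above.

It is remarked in [9, (3.19)] that **(H2)** can be relaxed to a second moment for $z-Vt$ and a moment of order $1+p$, for some $p>0$, for the second coordinate constructed there. Since these two coordinates are linearly independent, such distributions have finite first moments. The next result therefore covers that refinement as well.

**Theorem 4.1.** *Assume* **(H1)**. *Suppose that $\overline F$ and $\underline F$ have finite first moments, and that $\ell(\underline m)\le0\le\ell(\overline m)$ with at least one inequality strict. Then $\lim_k X(k)=x^*$ and $\lim_k R(k)=r^*$ a.s.*

**Proof.** The relations (2.3) still hold, and so does Lemma 3.2. It suffices to recover the conclusion of Lemma 3.1, that is, to show that the averages of the martingale differences (3.3) tend to zero a.s. We use Kolmogorov's truncation.

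Let $\mu$ be the finite measure $\overline F+\underline F$. By **(H1)**, $\mathbf E[f(\xi(k+1))|\mathcal H_k]\le\int f\,d\mu$ for every Borel function $f\ge0$. With $\eta(k):=\xi(k+1)\mathbf 1[|\xi(k+1)|\le k]$, write

$$w(k)=\big(\xi(k+1)-\eta(k)\big)-\mathbf E[\xi(k+1)-\eta(k)|\mathcal H_k]+\big(\eta(k)-\mathbf E[\eta(k)|\mathcal H_k]\big). \tag{4.2}$$

The first term is a.s. zero for all large $k$, by the Borel–Cantelli lemma, because

$$\sum_{k\ge1}\mathbf P[|\xi(k+1)|>k]\le\sum_{k\ge1}\mu(|x|>k)\le\int|x|\,d\mu<\infty.$$

The second term has norm at most $\int_{|x|>k}|x|\,d\mu$, which tends to zero. The third term is a martingale difference with second moment at most $\mathbf E|\eta(k)|^2$. Since $\sum_{k\ge s}k^{-2}\le2/s$ for $s>0$, we have

$$\sum_{k\ge1}\frac{\mathbf E|\eta(k)|^2}{k^2}\le\int|x|^2\sum_{k\ge1}\frac{\mathbf 1[|x|\le k]}{k^2}\,d\mu\le2\int|x|\,d\mu<\infty,$$

and the strong law applies to it. The averages of all three terms in (4.2) therefore vanish a.s., whence $e(k)\to0$ a.s. The two conclusions now follow from (3.4), (3.2) and (4.1). ∎
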